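\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{\geq 0}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\ab}{\bar{\alpha}}
\newcommand{\as}{\alpha^{\ast}}
\newcommand{\ah}{\hat{\alpha}}
\newcommand{\ra}{\rho_{\alpha}}
\newcommand{\rs}{\rho^{\ast}}
\newcommand{\ea}{e_{\alpha}}
\newcommand{\mb}{\bar{\mu}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\ue}{\underline{\epsilon}}
\newcommand{\st}{\tilde{s}}

\title{Low-Complexity Control with a Prescribed Optimality Gap under Possibly Infeasible Time-Varying Output Constraints}
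\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncertain lower-triangular MIMO systems of order $r$ whose coupled time-varying output constraints are merged into one function $\alpha$. A theorem of Mehdifar, Lindemann, Bechlioulis and Dimarogonas keeps $\alpha$ above a given bound $\varrho$, provided that $\varrho$ stays uniformly below the maximum $\alpha^\ast$ of $\alpha$. We remove this feasibility hypothesis. For any bounded Lipschitz $\varrho$ that is met initially and any prescribed gap $\mu>0$, our controller guarantees $\alpha>\min\{\varrho,\alpha^\ast-\mu\}$ at all times. It uses neither $\alpha^\ast$, nor a plant model, nor a bound on the speed of the constraints. It does use a gradient tolerance that certifies near-optimality. Such a tolerance exists under invexity and is explicit for concave constraints and for independent funnels. All signals are bounded when the gap and the tolerance are uniform in time. The key device is a gradient flow whose gain is evaluated at a frozen copy of its state. We show that in general neither the tolerance nor a second evaluation point can be omitted. We also determine the order of the input that a gap $\mu$ requires. For concave constraints in dimension at least two, and plants with bounded gains and a specified polynomial growth whose uncertainty first enters at stage $j$, the least worst-case input amplitude is of order $\mu^{-(r-1+r/j)}$. Our controller attains this order when tuned to the bounds of the class.
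\end{abstract}

\section{Introduction}

Safety and performance requirements for nonlinear systems often take the form of output constraints that change with time. Funnel control \cite{irs} and prescribed performance control \cite{br08,br14} enforce such constraints without a plant model, through gains that grow near the constraint boundary. In their classical form, they confine a tracking error to a ball or a box. Feasibility is then not an issue, since the reference itself satisfies the constraints.

Coupled constraints are different: their intersection can become thin, disappear, and reappear elsewhere. Extending \cite{cdc}, Mehdifar, Lindemann, Bechlioulis and Dimarogonas \cite{src} merge the constraints into one function $\alpha(t,x_1)$ and enforce a consolidating constraint $\alpha(t,x_1(t))>\varrho(t)$. Their main result \cite[Theorem~1]{src} achieves this with bounded signals for uncertain high-order systems. Besides invexity of $-\alpha$, it requires their Property~(i):
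\begin{equation}\label{eq:propi}
\as(t)-\varrho(t)\geq\varsigma>0\quad\forall t\geq0,\qquad \as(t)\coloneqq\max_{z}\alpha(t,z).
\end{equation}
This hypothesis concerns the entire future of a time-varying optimization problem. When it may fail, \cite[Section~IV]{src} lowers the bound by means of an online estimate of $\as$. The resulting distance from the optimum contains the estimation error, which is only proved to be bounded. The authors observe that quantifying it would require a bound on $|\dot\alpha^\ast|$, which is typically unknown. The dependence of the input on $\varsigma$ is not quantified either.

Later work has enlarged the class of specifications while retaining a feasibility hypothesis. The design in \cite{hardsoft} resolves conflicts between a hard and a soft set. It assumes that each is nonempty and refers to \cite{src} for an empty soft set. The model-free barrier functions of \cite{lanza} and the star-shaped funnels of \cite{kirchhoff} are built around a given feasible reference. In time-varying optimization, prediction-correction flows track the optimizer under strong convexity, using Hessians and time derivatives, while the error bounds for plain gradient flows depend on how fast the problem varies \cite{fazlyab,simonetto}. Prescribed performance has also been introduced into convex optimization \cite{gkesoulis}. We know of no earlier first-order scheme that keeps a prescribed gap at all times for invex objectives of unknown speed.

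This paper strengthens \cite[Theorem~1]{src} in two respects.

First, hypothesis \eqref{eq:propi} is removed. For the plant class of \cite{src} and a prescribed gap $\mu$, Theorem~\ref{th:main} guarantees
\[
\alpha(t,x_1(t))>\min\{\varrho(t),\as(t)-\mu(t)\}\quad\forall t\geq0 .
\]
The consolidating constraint therefore holds at every instant at which it is feasible with margin $\mu$. At all other instants, its violation is within $\mu$ of the least possible one. The controller evaluates present values and gradients of the constraints, together with a tolerance below which a gradient certifies near-optimality. A tolerance exists whenever $-\alpha$ is invex. For the two invex classes identified in \cite[Lemma~3]{src}, it is an explicit function of the present constraint data, provided in the concave case that one constraint is a ball. Signals are bounded if the gap and the tolerance are uniform in time. Proposition~\ref{prop:local} shows that invexity without a known tolerance is insufficient for schemes that use local information. It also shows that an estimator following a single continuous path, such as that of \cite{src}, cannot give this guarantee for general invex functions.

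Second, boundedness of the input is sharpened to a bound of optimal order. Theorem~\ref{th:effort} concerns concave constraints and plants of order $r$ with bounded gains and a specified polynomial growth, whose first $j-1$ stages are pure integrators. Tuned to the bounds of this class, the controller uses an input of order $\mu^{-(r-1+r/j)}$. The constant is independent of the dimension and of the number of constraints. In dimension at least two, no causal controller has a better order, even on feasible problems whose constraints are known in advance.

Several ingredients come from earlier work. The consolidation of constraints, the barrier-gradient law, and the cascade of an estimator with a controller are those of \cite{src}. The recursion over the stages follows \cite{br14}, with the gain of \cite{irs}. Our reset rule is a form of hysteresis switching \cite{morse}, and the frozen point resembles the stability center of bundle methods \cite{hul}. Averaging of iterates and adversarial oracle constructions are classical in optimization \cite{ny}. The contributions here are the use of a frozen point to generate a funnel gain, the guarantee that results from it, and the matching input bounds.

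\textbf{Notations:} $\|\cdot\|$ is the Euclidean or induced norm, $\B_R$ is the closed ball of radius $R$ about the origin, $[a]_+=\max\{a,0\}$, and $\I_i^j=\{i,\dots,j\}$. For a square matrix, $G^s=(G+G^\top)/2$. The gradient $\nabla$ is taken in the space variable. Lipschitz constants in $(t,z)$ refer to $|t-t'|+\|z-z'\|$. We write $\phi\in\Reg$ if $\phi(t,z)$ is bounded and Lipschitz on $\Rp\times B$ for every compact set $B$. For a function of time alone, this means bounded and Lipschitz.

\section{Problem Formulation}

Consider the system
\begin{equation}\label{eq:sys}
\dot x_i=f_i(t,\bar x_i)+G_i(t,\bar x_i)\,x_{i+1},\quad i\in\I_1^r,\qquad x_{r+1}\coloneqq u,
\end{equation}
where $x_i,u\in\R^n$, $\bar x_i=(x_1,\dots,x_i)$, and the state $x=\bar x_r$ is measured. The maps $f_i$ and $G_i$ are piecewise continuous in $t$ and locally Lipschitz in $\bar x_i$. The output constraints are
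\begin{equation}\label{eq:cons}
\psi_l(t,x_1)>0,\qquad l\in\I_1^N .
\end{equation}
A one-sided bound on an output $h_i(t,x_1)$ contributes one such inequality, and a funnel contributes two. For $\nu>0$, define
\begin{equation}\label{eq:alpha}
\ab\coloneqq\min_l\psi_l,\qquad \alpha\coloneqq-\frac1\nu\ln\sum_{l=1}^Ne^{-\nu\psi_l},\qquad\text{so that}\quad \alpha\leq\ab\leq\alpha+\frac{\ln N}{\nu}.
\end{equation}

\begin{assumption}\label{as:plant}
The maps $f_i,G_i$ are unknown and are bounded on $\Rp\times B$ for every compact $B$. There is an unknown $\lambda>0$ with $G_i^s\succeq\lambda I$ for all $i$.
\end{assumption}

\begin{assumption}\label{as:reg}
Each $\psi_l$ is differentiable in $x_1$, and $\psi_l,\nabla\psi_l\in\Reg$. The corresponding bounds need not be known.
\end{assumption}

\begin{assumption}\label{as:coer}
$\sup_{t\geq0}\ab(t,z)\to-\infty$ as $\|z\|\to\infty$.
\end{assumption}

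These conditions hold in the setting of \cite[Assumptions~1--5]{src}. They give $\alpha,\nabla\alpha\in\Reg$. Since $\alpha(\cdot,0)$ is bounded, Assumption~\ref{as:coer} confines the maximizers of $\alpha(t,\cdot)$ to a fixed ball. Hence $\as\in\Reg$, and likewise $\ab^\ast(t)\coloneqq\max_z\ab(t,z)$ belongs to $\Reg$.

\textbf{Objective:} The user supplies a nominal bound $\varrho\in\Reg$ with $\varrho(0)<\alpha(0,x_1(0))$, and a gap $\mu\in\Reg$ with $\mu(t)>0$ for all $t$. No relation between $\varrho$ and $\as$ is assumed for $t>0$. We seek a controller with a continuous input such that
\begin{equation}\label{eq:goal}
\alpha(t,x_1(t))>\min\{\varrho(t),\as(t)-\mu(t)\}\qquad\forall t\geq0 .
\end{equation}
By \eqref{eq:alpha}, this implies the corresponding statement for the original constraints,
\begin{equation}\label{eq:goalbar}
\ab(t,x_1(t))>\min\{\varrho(t),\ab^\ast(t)-\mb(t)\}\qquad\forall t\geq0,
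\end{equation}
for any $\mb\geq\mu+\nu^{-1}\ln N$. A typical $\varrho$ rises to zero by a chosen deadline and then remains there.

\section{Main Results}

We first construct a locally computable certificate of near-optimality. We then design an estimator that always holds a certified point, and use its output as the lower bound in a barrier feedback.

\subsection{Certifying Near-Optimality from Local Data}

Set $\epsilon(t)=\theta\mu(t)$, where the constant $\theta\in(0,1/8]$ is small enough that
\begin{equation}\label{eq:init}
\alpha(0,x_1(0))>\varrho(0)+7\epsilon(0).
\end{equation}
It suffices to keep $\alpha(t,x_1(t))$ above the unknown level
\[
\rs(t)\coloneqq\min\{\varrho(t),\as(t)-8\epsilon(t)\}.
\]

\begin{assumption}\label{as:tol}
A locally Lipschitz function $\gamma:\Rp\times\R^n\to(0,\infty)$, called a \emph{tolerance}, is available such that
\begin{equation}\label{eq:tol}
\alpha(t,z)<\as(t)-\epsilon(t)\quad\Longrightarrow\quad\|\nabla\alpha(t,z)\|\geq\gamma(t,z).
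\end{equation}
\end{assumption}

\begin{definition}
The pair $(\epsilon,\gamma)$ is \emph{uniform} if $\inf_t\epsilon(t)>0$ and $1/\gamma\in\Reg$.
\end{definition}

Condition \eqref{eq:tol} concerns the shape of $\alpha(t,\cdot)$ at each instant. It places no restriction on how fast that shape changes. Recall that $-\alpha(t,\cdot)$ is invex if every critical point of $\alpha(t,\cdot)$ is a global maximizer.

\begin{lemma}\label{lem:tol}
Under Assumptions~\ref{as:reg} and~\ref{as:coer}, the following hold.
\begin{itemize}
\item[(I)] Let every $\psi_l$ be concave in $x_1$. If the maximizers of $\alpha$ lie in $\B_R$, then $\gamma=\epsilon/(R+\|z\|)$ is a tolerance. If one of the $\psi_l$ equals $c_{\rm aux}-\|x_1\|^2$ for a constant $c_{\rm aux}$, then so is
\begin{equation}\label{eq:gaux}
\gamma(t,z)=\frac{\epsilon(t)}{1+c_{\rm aux}-\alpha(t,z)} .
\end{equation}
Both choices are uniform if $\inf\epsilon>0$.
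\item[(II)] Let \eqref{eq:cons} consist of $n$ funnels $\underline\rho_i<h_i<\overline\rho_i$, with $J=\partial h/\partial x_1$ invertible everywhere, and put $y_c=(\underline\rho+\overline\rho)/2$. Then $\gamma=\epsilon/(1+\|J^{-1}(y_c-h)\|)$ is a tolerance. It is uniform if $\inf\epsilon>0$ and $J^{-1}\in\Reg$.
\item[(III)] If $-\alpha(t,\cdot)$ is invex for every $t$, a tolerance exists. It can be taken uniform if $\inf\epsilon>0$ and, for each compact $B$, $\|\nabla\alpha\|$ is bounded away from zero on $\{(t,z):z\in B,\ \alpha\leq\as-\epsilon/2\}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:tol}.
\end{IEEEproof}

Cases (I) and (II) are the two classes of \cite[Lemma~3]{src}, and the ball in (I) is the auxiliary constraint suggested in \cite{src} to ensure coercivity. A time-independent gradient bound of the kind in (III) is also used in the proof of \cite[Theorem~1]{src}, in Case~(1.b).

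Define the \emph{certificate}
\begin{equation}\label{eq:cert}
c(t,z)\coloneqq\max\Big\{1-\frac{\|\nabla\alpha(t,z)\|}{\gamma(t,z)},\ \ \alpha(t,z)-\varrho(t)-7\epsilon(t)\Big\}.
\end{equation}
If the first entry is positive, then $\alpha\geq\as-\epsilon$ by \eqref{eq:tol}. If the second is positive, then $\alpha>\varrho+7\epsilon$. Therefore
\begin{equation}\label{eq:certimp}
c(t,z)>0\quad\Longrightarrow\quad\alpha(t,z)\geq\rs(t)+7\epsilon(t).
\end{equation}
Moreover, $c(0,x_1(0))>0$ by \eqref{eq:init}.

\subsection{Online Design of the Consolidating Bound}

One might try to keep $c$ positive along a gradient flow by using the gain $1/c$. This does not work in general. An ascent path of an invex function can lead from a flat region into a steep one, and a higher gain then destroys the certificate sooner. We therefore evaluate the certificate at a point that does not move.

The estimator has a moving state $\xi\in\R^n$ and a piecewise constant \emph{anchor} $\zeta\in\R^n$, with $\xi(0)=\zeta(0)=x_1(0)$. Between resets,
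\begin{equation}\label{eq:flow}
\dot\xi=\Big(\frac1{c(t,\zeta)^2}+\frac1b\Big)\nabla\alpha(t,\xi),\qquad
b\coloneqq\alpha(t,\xi)-\alpha(t,\zeta)+2\epsilon(t).
\end{equation}
The anchor is reset according to
\begin{equation}\label{eq:reset}
\zeta\leftarrow\xi\qquad\text{as soon as}\qquad c(t,\xi)\geq c(t,\zeta)+\tfrac14 .
\end{equation}
The outputs are
\begin{equation}\label{eq:rho}
\ah(t)\coloneqq\alpha(t,\xi(t)),\qquad \ra(t)\coloneqq\min\{\varrho(t),\ah(t)-5\epsilon(t)\}.
\end{equation}

Since the anchor is at rest, the rate at which its certificate can decay does not depend on the gain. Driving that certificate to zero would make the integral of the gain infinite. Before this can happen, $\xi$ reaches a better certified point and triggers a reset. The term $1/b$ keeps the value at $\xi$ from falling far below the value at the anchor in the meantime.

\begin{lemma}\label{lem:est}
Under Assumptions~\ref{as:reg}--\ref{as:tol} and \eqref{eq:init}, the estimator has a unique solution on $\Rp$, with finitely many resets on bounded intervals and $\xi$ locally Lipschitz. For all $t\geq0$,
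\begin{equation}\label{eq:est}
\ah>\rs+5\epsilon,\qquad \rs\leq\ra\leq\rs+3\epsilon,\qquad \ra\leq\as-5\epsilon .
\end{equation}
If $(\epsilon,\gamma)$ is uniform, then the gain in \eqref{eq:flow} is bounded, $\xi,\ra\in\Reg$, and the times between resets have a positive lower bound.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:est}.
\end{IEEEproof}

\subsection{Controller Design and Stability Analysis}

Choose any gains $k_i>0$, and any nominal terms $v_1(t,x_1)$ and $v_i(t)$, $2\leq i\leq r$, of class $\Reg$. The choice $v_i\equiv0$ is allowed. Section~\ref{sec:effort} uses these terms to reduce the input.

\textbf{Step 1.} With $\ra$ from \eqref{eq:rho}, define
\begin{equation}\label{eq:s1}
\ea\coloneqq\alpha(t,x_1)-\ra(t),\qquad
s_1\coloneqq v_1+k_1\Big[\frac1{\ea}-\frac1\epsilon\Big]_+\nabla\alpha(t,x_1).
\end{equation}

\textbf{Step $i$ ($2\leq i\leq r$).} Put $e_i\coloneqq x_i-s_{i-1}$, select a constant $\vartheta_i>\|e_i(0)\|$, and define
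\begin{equation}\label{eq:si}
s_i\coloneqq v_i-\frac{k_i\,e_i}{\vartheta_i-\|e_i\|}.
\end{equation}

\textbf{Step $r+1$.} Apply
\begin{equation}\label{eq:u}
u\coloneqq s_r .
\end{equation}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:plant}--\ref{as:tol} hold, with $\varrho$ and $\mu$ as in the Objective and $\epsilon$ chosen as in \eqref{eq:init}. Then the closed loop \eqref{eq:sys}, \eqref{eq:flow}--\eqref{eq:rho}, \eqref{eq:s1}--\eqref{eq:u} has the following properties.
\begin{itemize}
\item[(a)] It has a unique solution on $\Rp$, the input is continuous, $x_1$ is bounded, and \eqref{eq:goal} holds.
\item[(b)] If $(\epsilon,\gamma)$ is uniform, then all closed-loop signals and gains are bounded, and $u$ is Lipschitz in time.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\begin{remark}
If \eqref{eq:propi} holds and $\mu\leq\varsigma$, then \eqref{eq:goal} is the consolidating constraint enforced in \cite[Theorem~1]{src}. That theorem needs no knowledge of $\varsigma$ or $\gamma$, but gives no conclusion if \eqref{eq:propi} fails. Theorem~\ref{th:main} applies instant by instant. After an infeasible period, the nominal constraint holds again by the time the margin $\mu$ has returned, however quickly this happens. Part~(a) also permits $\mu(t)\to0$ at a prescribed rate, in which case the input need not be bounded.
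\end{remark}

\begin{example}
Let $\psi_{1,2}=1-\|x_1\mp o(t)\|^2$ and $\psi_3=4-\|x_1\|^2$, where $o$ is bounded and Lipschitz and only its present value is known. Then $\ab^\ast=1-\|o\|^2$, so the constraints conflict when $\|o\|\geq1$. Take $\epsilon=0.01$, $\nu=110$, the tolerance \eqref{eq:gaux}, and a bound $\varrho$ that satisfies \eqref{eq:init} and vanishes for $t\geq T$. Then \eqref{eq:goalbar} holds with $\mb=0.09$. For $t\geq T$, all constraints are met whenever $\|o(t)\|^2\leq0.91$, and otherwise $\ab$ is within $0.09$ of its maximum. These values work for every speed of $o$ and every plant satisfying Assumption~\ref{as:plant}.
\end{example}

\subsection{Necessity of the Tolerance and of a Second Evaluation Point}

The limitations already appear for $n=N=1$, where $\alpha=\psi_1$.

\begin{definition}
A \emph{local scheme} assigns to each $\alpha$ in a given class an output signal and finitely many right-continuous paths $\Rp\to\R$, called probes, subject to the following condition. If two functions agree on a neighborhood in $[0,t]\times\R$ of the graphs of the probes generated by one of them, then their probes and outputs agree on $[0,t]$.
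\end{definition}

Such a scheme may have memory and singular gains, and may use any derivatives of $\alpha$ along its probes. The plant position counts as a probe if $\alpha$ is evaluated there.

\begin{proposition}\label{prop:local}
Let $\mathcal A$ be the class of $\mathcal C^2$ functions $\alpha$ on $\Rp\times\R$ that satisfy Assumptions~\ref{as:reg} and~\ref{as:coer}, with $-\alpha(t,\cdot)$ invex for all $t$. Consider either
\begin{itemize}
\item[(a)] any local scheme on $\mathcal A$, or
\item[(b)] any local scheme with one continuous probe, on the subclass of $\mathcal A$ satisfying \eqref{eq:tol} for given constants $\epsilon,\gamma>0$.
\end{itemize}
For all $M,T>0$, there are a time $t\geq T$ and two functions in the class that produce the same probes and output on $[0,t]$, while their maxima at time $t$ differ by $M$. For the one with the larger maximum, the value at every probe at time $t$ is at most $\as(t)-M$.
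\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:local}.
\end{IEEEproof}

Thus invexity alone does not allow a local scheme to estimate $\as$ within any prescribed error. Even with a known tolerance, no tuning of a single continuous estimator flow does so for all speeds of the constraints. By Lemma~\ref{lem:est}, one additional frozen point is enough for the objective \eqref{eq:goal}.

\section{The Input Required by a Prescribed Gap}\label{sec:effort}

We now ask how large the input must be to achieve \eqref{eq:goalbar} with a small constant gap $\mb$. Assumptions~\ref{as:plant}--\ref{as:coer} allow arbitrary growth, so a quantitative class is needed.

\subsection{The Class of Problems}

Fix $n$, $r$, $j\in\I_1^r$, $R\geq2$ and $K\geq2R+2$. An \emph{instance} consists of a plant, constraints, a bound $\varrho\in\Reg$ and an initial state that satisfy Assumptions~\ref{as:plant}--\ref{as:coer} and the following conditions.
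\begin{itemize}
\item[(K1)] Each $\psi_l$ is concave in $x_1$ and $K$-Lipschitz on $\Rp\times\B_{R+1}$, and $\varrho$ is $K$-Lipschitz. For $\|z\|\geq R$, one has $\ab(t,z)\leq\min\{\varrho(t),\ab^\ast(t)\}-1$.
\item[(K2)] For $i<j$, $f_i=0$ and $G_i=I$. For $i\geq j$ and $x_1\in\B_{R+1}$,
\[
\|G_i\|\leq K,\qquad G_i^s\succeq K^{-1}I,\qquad \|f_i\|\leq K\Big(1+\sum_{m=2}^i\|x_m\|^{i/(m-1)}\Big).
\]
\item[(K3)] $\|x(0)\|\leq K$ and $\ab(0,x_1(0))\geq\varrho(0)+\mb$.
\end{itemize}
For $j=1$ every stage is uncertain, as in \cite{src}. The case $r=j=2$ describes mechanical systems with known kinematics and forces at most quadratic in the velocity.

For the lower bound, a \emph{causal controller} is any deterministic rule that generates a measurable input from the past of the state, with unique closed-loop solutions. It may know the class and the entire future of the constraints. We use only that two plants which coincide before a time $t^\ast$ produce the same trajectory on $[0,t^\ast]$.

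\subsection{Tuning and Matching Bounds}

Take
\begin{equation}\label{eq:tune1}
\epsilon=\frac{\mb}9,\quad \mu=8\epsilon,\quad \nu=\frac{\max\{1,\ln N\}}{\epsilon},\quad \gamma=\frac{\epsilon}{R+\|z\|},\quad \tau=\frac{\epsilon}{4jK},\quad \Lambda=\epsilon^{-1-1/j}.
\end{equation}
The state $\xi$ may move much faster than the plant needs to. We smooth it by the filters
\begin{equation}\label{eq:filter}
\tau\dot\eta_m=\eta_{m+1}-\eta_m,\quad \eta_m(0)=x_1(0),\quad m\in\I_0^{j-1},\qquad \eta_j\coloneqq\xi,\quad \eta\coloneqq\eta_0 .
\end{equation}
By concavity, this averaging loses little in the value of $\alpha$. The derivatives of $\eta$ are available without differentiation:
\begin{equation}\label{eq:etader}
\eta^{(i)}=\tau^{-i}\sum_{m=0}^i(-1)^{i-m}\binom im\eta_m,\qquad i\leq j .
\end{equation}
Put $d_i=\eta^{(i)}$ for $0\leq i<j$ and $d_i=0$ for $i\geq j$. In \eqref{eq:s1} and \eqref{eq:si}, use $k_1=1$ and
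\begin{equation}\label{eq:tune2}
v_1=d_1-40K^4\Lambda\,(x_1-\eta),\qquad v_i=d_i,\quad \vartheta_i=\epsilon\Lambda^{i-1},\quad k_i=\epsilon\Lambda^{i}\quad(i\geq2).
\end{equation}

\begin{theorem}\label{th:effort}
There are constants $\mb_0,C_1,C_2>0$, depending only on $r$ and $K$, such that the following hold for $0<\mb\leq\mb_0$.
\begin{itemize}
\item[(a)] On every instance, the controller of Theorem~\ref{th:main} with the tuning \eqref{eq:tune1}--\eqref{eq:tune2} achieves \eqref{eq:goalbar}, and
\[
\|u\|_\infty\leq C_2\,\mb^{-(r-1+r/j)} .
\]
\item[(b)] Let $n\geq2$. For every causal controller that achieves \eqref{eq:goalbar} on all instances, there is an instance with three constraints, $\varrho\equiv0$ and $\ab^\ast\geq\mb$, on which
\[
\|u\|_\infty\geq C_1\,\mb^{-(r-1+r/j)} .
\]
\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:effort}.
\end{IEEEproof}

\begin{remark}
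With $\nu=2\ln3/\mb$, the instances in (b) satisfy the hypotheses of \cite[Theorem~1]{src} with $\varsigma=\mb/2$. Within this class, admitting infeasible constraints therefore does not increase the order of the worst-case input. The exponent is $2r-1$ when all stages are uncertain, and $r$ when only the last one is.
\end{remark}

\begin{remark}
The constant $K$ is used only to obtain the input bound. If the plant or the speed of the constraints exceeds it, Theorem~\ref{th:main} still gives \eqref{eq:goalbar} with bounded signals, as long as its assumptions and initial inequalities hold.
\end{remark}

\section{Conclusions}

Given a gradient tolerance, the feasibility hypothesis of the consolidating-constraint method can be replaced by a gap chosen by the user. The guarantee holds at every instant and does not depend on the plant or on the speed of the constraints. For concave constraints in dimension at least two and the plant class of Section~\ref{sec:effort}, the controller attains the optimal order of the worst-case input. The results are analytical and assume exact continuous-time measurements. Sampling, noise, and the optimal input order for nonconcave constraints are not treated here.

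\appendices

\section{Proof of Lemma~\ref{lem:tol}}\label{app:tol}

If $\as-\alpha\leq D\|\nabla\alpha\|$ for a positive locally Lipschitz function $D$, then $\gamma=\epsilon/D$ satisfies \eqref{eq:tol}. The pair is uniform if $D\in\Reg$ and $\inf\epsilon>0$.

\textbf{Case I:} The function $\alpha(t,\cdot)$ is concave, because the log-sum-exp function is convex and increasing in each argument. Hence $\as-\alpha(t,z)\leq\|\nabla\alpha(t,z)\|\,\|z^\ast-z\|$ for any maximizer $z^\ast$. The first choice follows from $\|z^\ast-z\|\leq R+\|z\|$. For the second, put $a=c_{\rm aux}-\alpha(t,z)$. Since $\alpha(t,\cdot)\leq c_{\rm aux}-\|\cdot\|^2$ and $\alpha(t,z^\ast)\geq\alpha(t,z)$, both $\|z\|^2$ and $\|z^\ast\|^2$ are at most $a$. Thus $\|z^\ast-z\|\leq2\sqrt a\leq1+a$.

\textbf{Case II:} We have $\alpha(t,z)=A(t,h(t,z))$, where
\[
A(t,y)=-\frac1\nu\ln\sum_{i=1}^n\big(e^{-\nu(y_i-\underline\rho_i)}+e^{-\nu(\overline\rho_i-y_i)}\big)
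\]
is concave in $y$ and maximal at $y_c$. Since $\nabla\alpha=J^\top\nabla_yA$, we obtain
\[
\as-\alpha\leq A(t,y_c)-A(t,h)\leq\nabla\alpha^\top J^{-1}(y_c-h).
\]
Each component of $y_c-h$ is half the difference of two of the $\psi_l$, so it belongs to $\Reg$. Take $D=1+\|J^{-1}(y_c-h)\|$.

\textbf{Case III:} The function $\gamma=\|\nabla\alpha\|+[\alpha-\as+\epsilon]_+$ belongs to $\Reg$, satisfies \eqref{eq:tol}, and is positive by invexity. Its second term is at least $\epsilon/2$ where $\alpha\geq\as-\epsilon/2$. Under the additional hypothesis, it is therefore bounded away from zero on every $\Rp\times B$, and $1/\gamma\in\Reg$. This formula only establishes existence. Any positive locally Lipschitz lower bound for it is also a tolerance.

\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

We use three observations here and in the later appendices.
\begin{itemize}
\item[(O1)] If $w$ is locally absolutely continuous on an interval starting at $t_0$, and $\dot w\geq0$ almost everywhere on $\{w<a\}$, then $w\geq\min\{w(t_0),a\}$.
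\item[(O2)] If $z(t)$ is absolutely continuous with values in a ball on which $\alpha$ is $L$-Lipschitz, then $|\frac{d}{dt}\alpha(t,z(t))-\nabla\alpha^\top\dot z|\leq L$ almost everywhere.
\item[(O3)] Replacing $t$ by $\min\{t,T\}$ in $\psi_l,\varrho,\epsilon,\gamma$ preserves the assumptions and makes $(\epsilon,\gamma)$ uniform. It changes no equation on $[0,T]$.
\end{itemize}
All differential inequalities below hold almost everywhere. Since $T$ in (O3) is arbitrary, it suffices to treat the uniform case.

As $\rs$ is bounded, there is a closed ball $B$ containing $\{z:\alpha(t,z)\geq\rs(t)\}$ for all $t$. Let $\ue=\inf\epsilon>0$. On $\Rp\times B$, let $\ug>0$ be a lower bound for $\gamma$, let $L>0$ be a common Lipschitz constant of $\alpha$, $c$ and $\epsilon$, and let $A=\sup\alpha-\inf\alpha$. Write $c_\zeta(t)=c(t,\zeta(t))$ and put
\[
c_0=\min\Big\{\frac14,\ c(0,x_1(0)),\ \frac{\ug}{\sqrt{8L}}\Big\}>0 .
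\]

Suppose that at a time $t_0$ we have $\zeta=\xi$ and $c_\zeta\geq c_0$, as is the case at $t_0=0$. Then $b(t_0)=2\epsilon(t_0)$. Consider the unique solution of \eqref{eq:flow} in the domain $\{c_\zeta>0,\ b>0\}$, up to the next reset or the end of its maximal interval. By \eqref{eq:certimp} and $b>0$,
\begin{equation}\label{eq:inB}
\alpha(t,\zeta)\geq\rs+7\epsilon,\qquad \ah>\rs+5\epsilon .
\end{equation}
In particular, $\zeta,\xi\in B$.

\textit{Step 1 (lower bound on $b$).} If $b<\ue$, then $\ah<\alpha(t,\zeta)-\epsilon\leq\as-\epsilon$, so $\|\nabla\alpha(t,\xi)\|\geq\ug$. By (O2), $\dot b\geq\ug^2/b-4L$ at such times. Hence (O1) gives
\begin{equation}\label{eq:bbound}
b\geq\min\{\ue,\ \ug^2/(4L)\}.
\end{equation}

\textit{Step 2 (lower bound on $c_\zeta$).} Suppose that $c_\zeta(t)<c_0$, and let $t'\in[t_0,t)$ be the last time with $c_\zeta(t')=c_0$. There is no reset in $(t',t)$, so on this interval $c(\cdot,\xi)<c_\zeta+1/4<1/2$. By \eqref{eq:cert}, $\|\nabla\alpha(\cdot,\xi)\|>\ug/2$ there. With the choice of $c_0$, this gives
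\[
\dot{\ah}\geq\frac{\ug^2}{4c_\zeta^2}-L\geq\frac{\ug^2}{8c_\zeta^2}.
\]
The anchor is constant, so $|\dot c_\zeta|\leq L$. Consequently,
\[
\frac{d}{dt}\,\frac1{c_\zeta}\leq\frac{L}{c_\zeta^2}\leq\frac{8L}{\ug^2}\,\dot{\ah}.
\]
Integrating over $[t',t]$ yields
\begin{equation}\label{eq:cbound}
\frac1{c_\zeta(t)}\leq\frac1{c_0}+\frac{8LA}{\ug^2}.
\end{equation}
This bound also holds when $c_\zeta(t)\geq c_0$.

\textit{Step 3 (continuation).} By \eqref{eq:inB}--\eqref{eq:cbound}, the solution remains bounded and away from the boundary of its domain. It therefore exists until the next reset, or for all time if there is none. The bounds do not depend on $t_0$, so the gain is uniformly bounded and $\|\dot\xi\|\leq V$ for a constant $V$.

The difference $c(t,\xi)-c_\zeta$ vanishes at $t_0$ and is $L(2+V)$-Lipschitz. The next reset thus occurs no earlier than $t_0+1/(4L(2+V))$. After it, $\zeta=\xi$ and $c_\zeta>1/4\geq c_0$, so the argument restarts. By induction the solution is global, $\xi\in\Reg$, and hence $\ra\in\Reg$.

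Finally, \eqref{eq:inB} and $\varrho\geq\rs$ give $\ra\geq\rs$. From $\ah\leq\as$ we get $\ra\leq\min\{\varrho,\as-5\epsilon\}\leq\rs+3\epsilon$. This proves \eqref{eq:est}.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We need a quantitative form of the standard funnel estimate.

\begin{lemma}\label{lem:funnel}
Let $e$ be locally absolutely continuous on $[0,T)$, with $\|e\|<\vartheta$ and $\dot e=G\st+\Delta$, where $\st=-ke/(\vartheta-\|e\|)$ and $k>0$. Suppose that $G^s\succeq\lambda I$ with $\lambda>0$, $\|G\|\leq\bar g$ and $\|\Delta\|\leq\bar\Delta$. With $S=\max\{\|\st(0)\|,\bar\Delta/\lambda\}$,
\[
\|\st\|\leq S,\qquad \vartheta-\|e\|\geq\frac{\vartheta}{1+S/k},\qquad
\|\dot{\st}\|\leq\frac k\vartheta\Big(1+\frac Sk\Big)^2(\bar gS+\bar\Delta).
\]
\end{lemma}
\begin{IEEEproof}
Where $e\neq0$, we have $\frac{d}{dt}\|e\|\leq-\lambda\|\st\|+\bar\Delta$. Since $\|\st\|$ is strictly increasing in $\|e\|$, (O1) applied to $-\|e\|$ gives the first bound. The second follows from $1+\|\st\|/k=\vartheta/(\vartheta-\|e\|)$. The third follows from $\|\dot{\st}\|\leq k\vartheta(\vartheta-\|e\|)^{-2}\|\dot e\|$.
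\end{IEEEproof}

Assume first that $(\epsilon,\gamma)$ is uniform. After initialization the estimator does not depend on the plant, so $\ra\in\Reg$ is a given function of time. Put $e_{r+1}=0$, and keep $B,\ue,\ug$ from Appendix~\ref{app:est}.

\textbf{\textit{Phase I.}} The feedback is defined and locally Lipschitz on the relatively open set
\[
\mathcal D=\{(t,x):\ea>0,\ \|e_i\|<\vartheta_i\text{ for }2\leq i\leq r\}\subset\Rp\times\R^{nr}.
\]
This set contains $(0,x(0))$, because $\ra(0)\leq\varrho(0)$. Hence there is a unique maximal solution in $\mathcal D$, defined on an interval $[0,\tau_{\max})$.

\textbf{\textit{Phase II.}} \textit{Step 1.} From $\ea>0$ and $\ra\geq\rs$ we get $x_1\in B$. In the equation
\[
\dot x_1=k_1\Big[\frac1\ea-\frac1\epsilon\Big]_+G_1\nabla\alpha+f_1+G_1(v_1+e_2),
\]
the last two terms are therefore bounded. If $\ea<\ue/2$, then \eqref{eq:est} gives $\alpha(t,x_1)<\as-\epsilon$, so $\|\nabla\alpha\|\geq\ug$. The bracket is then at least $1/(2\ea)$. By (O2), there is a constant $C>0$ such that
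\[
\dot e_\alpha\geq\frac{k_1\lambda\ug^2}{2\ea}-C\qquad\text{whenever }\ea<\ue/2 .
\]
By (O1), $\ea\geq\min\{\ea(0),\ue/2,k_1\lambda\ug^2/(2C)\}>0$. Thus $s_1$ and $\dot x_1$ are bounded. Since $\alpha,\nabla\alpha,\ra,1/\epsilon,v_1\in\Reg$, the signal $s_1$ is also Lipschitz in time.

\textit{Step $i$ ($2\leq i\leq r$).} Suppose that $\bar x_{i-1}$, $s_{i-1}$ and $\dot s_{i-1}$ are bounded. Then $x_i=e_i+s_{i-1}$ is bounded, and so are $f_i$ and $G_i$ along the solution. With $\st_i=s_i-v_i$,
\begin{equation}\label{eq:ei}
\dot e_i=G_i\st_i+\Delta_i,\qquad \Delta_i=f_i+G_i(v_i+e_{i+1})-\dot s_{i-1},
\end{equation}
where $\Delta_i$ is bounded. By Lemma~\ref{lem:funnel}, $s_i$ and $\dot s_i$ are bounded and $\|e_i\|$ stays away from $\vartheta_i$.

\textbf{\textit{Phase III.}} If $\tau_{\max}$ were finite, Phase~II would confine the graph of the solution to a compact subset of $\mathcal D$, contradicting maximality. Hence $\tau_{\max}=\infty$, and the bounds of Phase~II together with Lemma~\ref{lem:est} prove (b). Since $8\epsilon\leq\mu$,
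\[
\alpha(t,x_1(t))>\ra(t)\geq\rs(t)\geq\min\{\varrho(t),\as(t)-\mu(t)\}.
\]

Without uniformity, (O3) gives existence, uniqueness, continuity of $u$, and the last inequality on every interval $[0,T]$. As $\rs$ is bounded, Assumption~\ref{as:coer} then shows that $x_1$ is bounded. This proves (a).

\section{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $\sigma:\R\to[0,1]$ be smooth, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. Run the scheme on $\alpha^0(t,z)=-[|z|-1]_+^3$, and choose $z_0\in(-1,1)$ at which no probe lies at time $T$. Put
\[
\alpha^1=\alpha^0-\sigma(t-T)(z-z_0)^2 .
\]
The probes of $\alpha^0$ and $\alpha^1$ agree at time $T$. By right-continuity, there are $t_1>T$ and an open interval $W$ of length less than $1/2$, with $z_0\in W\subset(-1,1)$, which the probes of $\alpha^1$ avoid during $[T,t_1]$. Let $\phi\geq0$ be smooth and compactly supported in $W$, with $\phi(z_0)=1$ and $(z_0-z)\phi'(z)\geq0$. For $A>0$, set
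\[
\alpha^2=\alpha^1+A\,\sigma\Big(\frac{t-T}{t_1-T}\Big)\phi(z).
\]
The scheme behaves identically on $\alpha^1$ and $\alpha^2$ up to time $t_1$.

These functions, and those constructed below, equal the concave function $\alpha^0$ for $t\leq T$. For $t>T$, their $z$-derivative has exactly the sign of $z_0-z$. They satisfy Assumptions~\ref{as:reg} and~\ref{as:coer}, so they belong to $\mathcal A$ and are maximized at $z_0$.

\textbf{Part (a):} Take $A=M$, and compare $\alpha^1$ and $\alpha^2$ at time $t_1$.

\textbf{Part (b):} Since $M$ is arbitrary, we may rescale $\alpha$ and $z$ so that $\epsilon=14$ and $\gamma=1$. Take $A=1$. Assume that the probe lies to the left of $W$ at time $t_1$; the other case is symmetric.

By the mean value theorem, there is a nondegenerate compact interval $Z\subset W$ to the left of $z_0$ on which $\phi'\geq1$. Choose $z_1$ in its interior, and an open interval $W_0$ with $z_0\in W_0\subset W$ that lies to the right of $Z$. Let $\Psi$ be smooth and zero near $z_1$, with
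\[
(z_0-z)\Psi'\geq0,\qquad |\Psi'|\leq1,\qquad |\Psi'|=1\ \text{ outside }Z\cup W_0 .
\]
Consider $\alpha^3=\alpha^2+\omega(t)\Psi(z)$, where $\omega$ is smooth, takes values in $[0,1]$, vanishes for $t\leq t_1$, and is eventually one. Each of $\alpha^0,\dots,\alpha^3$ has slope of modulus at least one for $|z|\geq2$. On $[-2,2]$, each is within $1+9+1+3=14$ of its maximum. They all therefore satisfy \eqref{eq:tol}.

Start with $\omega(t)=\sigma(t-t_1)$. If the probe does not reach $z_1$ during $[t_1,t_1+2]$, put $t_2=t_1+2$ and $h=1$. Otherwise, let $t_2>t_1$ be the first time at which it does. For a small $h$ with $0<2h<t_2-t_1$, the probe then stays in the interior of $\{\Psi=0\}$ during $[t_2-2h,t_2]$. We modify $\omega$ after $t_2-2h$ so that it equals one from $t_2-h$ on. This does not affect the scheme up to time $t_2$.

In both cases, the probe lies in $(-\infty,z_1]$ during $[t_2-h,t_2]$, and $|\partial_z\alpha^3|\geq1$ outside $W_0$ for all $t\geq t_2-h$. Let $S$ be smooth and nondecreasing, zero on a neighborhood of $(-\infty,z_1]$, and equal to one on $[\inf W_0,\infty)$. Put
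\[
\alpha^4=\alpha^3+M\,\sigma\Big(\frac{t-t_2+h}{h}\Big)S(z).
\]
For $t\geq t_2-h$, every point with $|\partial_z\alpha^4|<1$ lies in $W_0$, where the distance to the maximum is the same as for $\alpha^3$. Hence $\alpha^4$ satisfies \eqref{eq:tol}. The scheme behaves identically on $\alpha^3$ and $\alpha^4$ up to time $t_2$. At that time the maximum has been raised by $M$, while the value at the probe is unchanged.

\section{Proof of Theorem~\ref{th:effort}}\label{app:effort}

Throughout, $\mb\leq1/80$, and $C$ denotes constants that depend only on $r$ and $K$.

\textbf{Part (a):} Write $\vartheta_i=\epsilon\Lambda^{i-1}$ for all $i\geq2$, including $i>r$. Then $k_i=\vartheta_{i+1}$ for $i\geq2$, and $\vartheta_{j+1}=\epsilon^{-j}$.

\textit{Step 1 (Theorem~\ref{th:main} applies).} By \eqref{eq:alpha}, $\ab-\epsilon\leq\alpha\leq\ab$. Thus (K3) implies \eqref{eq:init}, and $\rs\geq\min\{\varrho,\ab^\ast-\mb\}$. By (K1), the set $\{z:\alpha(t,z)\geq\rs(t)\}$ lies in $\B_R$. It contains the maximizers of $\alpha$, so $\gamma$ is a uniform tolerance by Lemma~\ref{lem:tol}. By Lemma~\ref{lem:est}, $\xi\in\B_R$.

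Each $\eta_m(t)$ with $m<j$ is a weighted average of $x_1(0)$ and past values of $\eta_{m+1}$, so $\eta_m\in\B_R$. From \eqref{eq:etader},
\begin{equation}\label{eq:etabound}
\|\eta^{(i)}\|\leq R(2/\tau)^i\leq C\epsilon^{-i},\qquad \eta^{(i)}(0)=0,\qquad i\in\I_1^j .
\end{equation}
Hence all $v_i$ belong to $\Reg$. Moreover $s_1(0)=0$, because $\ea(0)>7\epsilon$.

The ratios $a_i=\|e_i(0)\|/\vartheta_i$ satisfy $a_2\leq K\epsilon^{1/j}$, and $a_{i+1}\leq K\epsilon^{1/j}+a_i/(1-a_i)$ whenever $a_i<1$. Choose $\mb_0$ so small that $a_i\leq1/2$ for $2\leq i\leq r$. Theorem~\ref{th:main} then gives a global solution that satisfies \eqref{eq:goalbar}.

\textit{Step 2 (value along the filters).} The function $\alpha$ is $K$-Lipschitz on $\Rp\times\B_{R+1}$, since its partial derivatives with respect to the $\psi_l$ are nonnegative and sum to one. Hence $\as$ and $\rs$ are $K$-Lipschitz. Put $w_m=\alpha(t,\eta_m)-\rs$. Concavity and (O2) give
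\[
\dot w_m\geq\frac{w_{m+1}-w_m}{\tau}-2K,\qquad m\in\I_0^{j-1}.
\]
We have $w_j>5\epsilon$ by \eqref{eq:est}, and $w_m(0)=w_j(0)$. Downward induction with (O1) yields $w_m\geq5\epsilon-2K\tau(j-m)$. In particular, $w_0\geq9\epsilon/2$.

Let $e_1=x_1-\eta$. Whenever $\|e_1\|\leq\epsilon/(2K)$, we have $x_1\in\B_{R+1}$ and
\[
\alpha(t,x_1)\geq\rs+4\epsilon\geq\ra+\epsilon .
\]
The barrier term in \eqref{eq:s1} then vanishes.

\textit{Step 3 (first stage).} Put $\st_i=s_i-d_i$ for $i\geq1$, and $\st_0=0$. By (K2) and the definition of $d_i$, the term $G_id_i-\dot d_{i-1}$ equals $-\eta^{(j)}$ for $i=j$ and vanishes otherwise. Hence, for all $i\in\I_1^r$,
\begin{equation}\label{eq:Delta}
\dot e_i=G_i\st_i+\Delta_i,\qquad \Delta_i=f_i+G_ie_{i+1}-\dot{\st}_{i-1}-\delta_{ij}\eta^{(j)},
\end{equation}
where $\delta_{ij}$ is the Kronecker symbol.

As long as $\|e_1\|\leq\epsilon/(2K)$, we have $\st_1=-40K^4\Lambda e_1$. If $j>1$, then $\|\Delta_1\|\leq\vartheta_2$. If $j=1$, then $\vartheta_2=1/\epsilon$ and $\|\Delta_1\|\leq K+K\vartheta_2+2R/\tau\leq10K^2\vartheta_2$. In both cases,
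\[
\frac{d}{dt}\|e_1\|\leq-40K^3\Lambda\|e_1\|+10K^2\epsilon\Lambda .
\]
Since $e_1(0)=0$, this gives $\|e_1\|\leq\epsilon/(4K)$. The level $\epsilon/(2K)$ is therefore never reached, and these estimates hold for all time. They also give $\|\dot e_1\|\leq C\vartheta_2$. We have thus proved the case $i=1$ of
\begin{equation}\label{eq:ind}
\|\st_i\|\leq C\vartheta_{i+1},\qquad\|\dot{\st}_i\|\leq C\vartheta_{i+2}.
\end{equation}

\textit{Step 4 (remaining stages).} Let $2\leq i\leq r$, and suppose that \eqref{eq:ind} holds for all smaller indices. For $m\in\I_2^i$, the identity $x_m=e_m+\st_{m-1}+d_{m-1}$ and \eqref{eq:etabound} give $\|x_m\|\leq C\max\{\vartheta_m,\epsilon^{1-m}\}$. If $i\geq j$, then
\[
\vartheta_m^{i/(m-1)}=\epsilon^{i/(m-1)}\Lambda^i\leq\vartheta_{i+1},\qquad
1\leq\epsilon^{-i}\leq\epsilon^{1-i-i/j}=\vartheta_{i+1}.
\]
By (K2), $\|f_i\|\leq C\vartheta_{i+1}$. For $i<j$ this holds because $f_i=0$. Together with \eqref{eq:etabound} and $\vartheta_{j+1}=\epsilon^{-j}$, equation \eqref{eq:Delta} gives $\|\Delta_i\|\leq C\vartheta_{i+1}=Ck_i$.

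Also $\|\st_i(0)\|\leq k_i$, since $a_i\leq1/2$. Lemma~\ref{lem:funnel} therefore applies with $S\leq Ck_i$ and $k_i/\vartheta_i=\Lambda$, which proves \eqref{eq:ind} for the index $i$. Finally, $d_r=0$, so
\[
\|u\|=\|\st_r\|\leq C\vartheta_{r+1}=C\epsilon^{1-r-r/j}.
\]

\textbf{Part (b):} Let $p$ and $q$ be the first two coordinates of $x_1$. Take $\varrho\equiv0$, $x(0)=0$, and
\[
\psi_{1,2}=\mb+4\mb\Big(p\sin\varphi-\frac12\sin^2\varphi\Big)\pm q,\qquad
\psi_3=1-\|x_1\|^2,\qquad \varphi=\frac{t}{4\mb}.
\]
At $x_1=(\frac12\sin\varphi,0,\dots,0)$ we have $\ab=\mb$. Hence $\ab^\ast\geq\mb$, (K3) holds, and \eqref{eq:goalbar} reads $\ab>0$. On $\B_{R+1}$, the time derivatives of the $\psi_l$ are at most $R+2$ in modulus, and their gradients have norm at most $2R+2$. For $\|x_1\|\geq R$ we have $\ab\leq-3$. Thus (K1) holds.

Put $H=4\pi\mb$ and $t_m=H/2+mH$, so that $\sin\varphi=(-1)^m$ at $t_m$. Every trajectory with $\ab>0$ satisfies $|p|<1$ and
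\begin{equation}\label{eq:osc}
|q(t)|<5\mb\quad\forall t\geq0,\qquad (-1)^mp(t_m)>\tfrac14\quad\forall m\geq0 .
\end{equation}

Run the controller first on the integrator chain $f_i=0$, $G_i=I$, and denote the solution by $x$. Let $D_hw(t)=w(t+h)-w(t)$. By \eqref{eq:osc}, $|D_H^jp(t_0)|>2^j/4$. Set
\[
Q=\lfloor(80\mb)^{-1/j}\rfloor\geq1,\qquad h=H/Q .
\]
The difference $D_H^jp(t_0)$ is a sum of $Q^j$ values of $D_h^jp$. Hence there is a time $t^\ast\geq t_0$ with
\begin{equation}\label{eq:tstar}
|D_h^jp(t^\ast)|>\frac{2^j}{4Q^j}\geq20\cdot2^j\mb .
\end{equation}

Now consider a second plant, which differs from the first only in that $G_j=I+E$ for $t\geq t^\ast$. Here $E$ has a one in position $(2,1)$ and zeros elsewhere. This plant satisfies (K2), because $\|I+E\|\leq2$ and $(I+E)^s\succeq I/2$. Denote its solution by $\tilde x$, and the second coordinate of $\tilde x_1$ by $\tilde q$. By causality, $\tilde x(t^\ast)=x(t^\ast)$.

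Let $U$ be the larger of the two input amplitudes, which we may assume finite. The stages after $j$ are pure integrators in both plants. Therefore $y=\tilde x_{j+1}-x_{j+1}$ satisfies $\|y\|\leq2U(jh)^{r-j}$ almost everywhere on $[t^\ast,t^\ast+jh]$. This includes the case $j=r$, where $y$ is the difference of the inputs. On the same interval, $\chi=\tilde q-q-p$ satisfies $\chi^{(j)}=y_1+y_2$. Consequently,
\[
|D_h^j\chi(t^\ast)|\leq h^j\cdot4U(jh)^{r-j}\leq4U(rh)^r .
\]
On the other hand, both solutions satisfy \eqref{eq:osc}, so $|D_h^j(\tilde q-q)(t^\ast)|\leq10\cdot2^j\mb$. With \eqref{eq:tstar}, this gives $|D_h^j\chi(t^\ast)|\geq10\cdot2^j\mb\geq20\mb$. Hence $U\geq5\mb(rh)^{-r}$.

Since $Q\geq\frac12(80\mb)^{-1/j}$, we have $h\leq640\pi\,\mb^{1+1/j}$. Therefore
\[
U\geq5\,(640\pi r)^{-r}\,\mb^{-(r-1+r/j)},
\]
which completes the proof.

\begin{thebibliography}{99}

\bibitem{irs} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.

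\bibitem{br08} C.~P. Bechlioulis and G.~A. Rovithakis, ``Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~9, 2008.

\bibitem{br14} C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, no.~4, 2014.

\bibitem{cdc} F.~Mehdifar, L.~Lindemann, C.~P. Bechlioulis, and D.~V. Dimarogonas, ``Control of nonlinear systems under multiple time-varying output constraints: A single funnel approach,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2023, pp.~6743--6748.

\bibitem{src} F.~Mehdifar, L.~Lindemann, C.~P. Bechlioulis, and D.~V. Dimarogonas, ``Low-complexity control for a class of uncertain MIMO nonlinear systems under generalized time-varying output constraints (extended version),'' arXiv:2401.03997.

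\bibitem{hardsoft} F.~Mehdifar, C.~P. Bechlioulis, and D.~V. Dimarogonas, ``Robust closed-form control for MIMO nonlinear systems under generalized conflicting time-varying hard and soft constraints (extended version),'' arXiv:2510.11393.

\bibitem{lanza} L.~Lanza, J.~K\"ohler, D.~Dennst\"adt, T.~Berger, and K.~Worthmann, ``A model-free approach to control barrier functions for higher-order systems,'' arXiv:2606.04790, 2026.

\bibitem{kirchhoff} J.~Kirchhoff, ``On funnel control with star-shaped funnels,'' arXiv:2611.13824, 2026.

\bibitem{fazlyab} M.~Fazlyab, S.~Paternain, V.~M. Preciado, and A.~Ribeiro, ``Prediction-correction interior-point method for time-varying convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~7, 2018.

\bibitem{simonetto} A.~Simonetto, E.~Dall'Anese, S.~Paternain, G.~Leus, and G.~B. Giannakis, ``Time-varying convex optimization: Time-structured algorithms and applications,'' \emph{Proc. IEEE}, vol.~108, no.~11, 2020.

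\bibitem{gkesoulis} A.~K. Gkesoulis, H.~E. Psillakis, G.~C. Karras, C.~P. Bechlioulis, and K.~P. Valavanis, ``Prescribed performance convex optimization with nonlinear inequality constraints,'' arXiv:2611.35998, 2026.

\bibitem{morse} A.~S. Morse, D.~Q. Mayne, and G.~C. Goodwin, ``Applications of hysteresis switching in parameter adaptive control,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~9, 1992.

\bibitem{hul} J.-B. Hiriart-Urruty and C.~Lemar\'echal, \emph{Convex Analysis and Minimization Algorithms II}. Springer, 1993.

\bibitem{ny} A.~S. Nemirovsky and D.~B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\end{thebibliography}

\end{document}
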